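# How Fast Is Perfect Supervised Learning? Sharp Rates for Bandlimited Targets in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a bounded bandlimited function can be learned from exact labels at Gaussian inputs. Let $K$ be the dimension, $B$ the band, $H$ the amplitude and $\sigma^2$ the input variance. Let $n$ be the largest degree with $\binom{n+K}{K}\le N$, where $N$ is the sample size. We prove that the minimax risk is
$$\frac{H^2}{K}\left(\Theta(1)\,\frac{B\sigma\sqrt{K+n}}{n}\right)^{2n}$$
whenever $1\le B\sigma\sqrt{K+n}\le n$, with absolute constants. This replaces the difficulty measure $KB\sigma$ of Jiang (2019) by the optimal $B\sigma\sqrt{1+K/n}$. For fixed $B\sigma$, it lowers the required sample size from $\exp(\Theta(K\log K))$ to $\exp(\Theta(\sqrt K\log K))$. The lower bound also holds for learners that choose their own inputs. Apart from the factor $1/K$, the rate is attained by every model in the class that fits the training set.

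## 1. Introduction

Jiang (2019) proposed bandlimiting as an explanation for the generalization of models that fit their data exactly. The quantitative form of his perfect learning theorem, his Theorem 2, asserts that for inputs from $\mathcal N(0,\sigma^2I)$ some learner has mean expected risk below
$$H^2\,\frac{(2K^2B^2\sigma^2)^{n+1}}{(n+1)!},\qquad \binom{n+K}{K}=N. \tag{1}$$
His argument identifies the polynomial interpolating the data with the Taylor polynomial of the target. The two differ by the interpolant of the Taylor remainder. Its size depends on the conditioning of a random Vandermonde matrix, which is not estimated there. Can random samples deliver such a rate at all? If so, what is the best rate, and how does it depend on the dimension?

Other work answers parts of these questions. Bass and Gröchenig (2012), Avron et al. (2018) and Giryes (2020) study the recovery of bandlimited functions from random samples in bounded or periodic settings. In one variable, Karvonen (2022) obtains nearly matching factorial bounds for related spaces of entire functions. When the inputs can be chosen, Taylor approximation is a known route to high-dimensional upper bounds (Vybíral, 2014).

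The closest general results concern weighted least squares (Cohen, Davenport and Leviatan, 2013; Cohen and Migliorati, 2017; Dolbeault, Krieg and Ullrich, 2023; see the survey of Sonnleitner and Ullrich, 2023). Their near-optimal versions use specially designed sampling and oversample by a logarithmic or constant factor. Here the input distribution is prescribed. Moreover, in fixed dimension even a constant factor in $N$ changes the risk by a factor $e^{cn\log n}$.

In this paper we prove upper and lower bounds that agree up to an absolute constant in the base, uniformly in the dimension. The main new ingredient is a stability theorem for polynomials at Gaussian points, with an oversampling factor that tends to one.

## 2. Problem Formulation

### 2.1 Bandlimited Targets

Let $\mathcal F$ be the class of continuous $f:\mathbb R^K\to[-H,H]$ whose distributional Fourier transform is supported in the closed Euclidean ball of radius $B$ about the origin. Requiring also $f\in L^1$, as Jiang does, leaves our results unchanged (Appendix D).

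### 2.2 Measures of Risk

The training set $\mathcal D_N$ consists of $N\ge K+1$ pairs $(x_i,f(x_i))$, where the $x_i$ are independent with law $p$. Except in Corollary 2, $p=\mathcal N(0,\sigma^2I)$. The minimax risk is
$$\mathcal R_N^*=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbf E\,\|\hat f(\cdot\,|\,\mathcal D_N)-f\|_{L^2(p)}^2 .$$
The risk of the worst model that fits the data is
$$\overline{\mathcal R}_N=\mathbf E\,\sup\big\{\|\hat f-f\|^2_{L^2(p)}:\ f,\hat f\in\mathcal F,\ \hat f(x_i)=f(x_i)\text{ for all }i\big\}.$$
Clearly $\mathcal R_N^*\le\overline{\mathcal R}_N$. Write $D_m=\binom{m+K}{K}$ for the dimension of the space $\mathcal P_m$ of polynomials of degree at most $m$. Define $n\ge1$ and $\rho$ by
$$D_n\le N<D_{n+1},\qquad \rho=\frac{B\sigma\sqrt{K+n}}{n}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. The Rate of Perfect Learning

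### 3.1 The Optimal Rate

**Theorem 1 (optimal rate).** *If $B\sigma\sqrt{K+n}\ge1$, then*
$$\frac{H^2}{K}\big(c\min\{\rho,1\}\big)^{2n}\ \le\ \mathcal R_N^*\ \le\ \frac{H^2}{K}\,(C\rho)^{2n}.$$
*The lower bound also holds for learners that select the $N$ inputs adaptively.*

**Proof sketch:** The target is close to its Taylor polynomial of degree $m\approx n-n^{0.97}$. Recovering that polynomial from the samples amplifies the remainder by at most $C^m$. The Gaussian Poincaré inequality supplies the factor $1/K$. For the lower bound, we damp a random polynomial to make it bounded and bandlimited. The full proof is in Appendices C and D. ∎

Up to constants, the base of the $n$-th power in (1) is $K^2B^2\sigma^2/n$, while the true base is $(1+K/n)B^2\sigma^2/n$. For $n\ge K$, the entire factor $K^{2n}$ can therefore be removed. For fixed $K,B,\sigma,H$ we obtain
$$\log\mathcal R_N^*=-\frac{(K!\,N)^{1/K}}{K}\log N+O(N^{1/K}).$$

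### 3.2 The Onset of Learning

The upper bound of Theorem 1 becomes small once $n$ exceeds a constant multiple of $B\sigma\sqrt K+B^2\sigma^2$. The next result describes the earlier part of the learning curve.

**Theorem 2 (onset).** *(a) If $n\le B\sigma\sqrt K/19$, then $\mathcal R_N^*\ge cH^2/(K\log(n+1))$.*

*(b) If $CB\sigma\sqrt K\le n\le B^2\sigma^2$, then*
$$\frac{H^2}{K\log(n+1)}\,e^{-Cn^2/(B\sigma)^2}\le\mathcal R_N^*\le H^2e^{-cn^2/(B\sigma)^2}.$$

**Proof sketch:** In case (b), the samples determine the target accurately on a ball of radius about $n/B$, and the Gaussian mass outside it governs the risk. Both lower bounds come from wrapping $\mathbb R^K$ around a sphere by a bandlimited map. The full proof is in Appendices C and D. ∎

Apply Theorem 1 with $n$ a large multiple of $\sqrt K$, and Theorem 2(a) with $n$ a small multiple. This gives the following.

**Corollary 1.** *Fix $B\sigma$, let $K\to\infty$, and let $e^{-\sqrt K}\le\varepsilon\le K^{-2}$. The least $N$ with $\mathcal R_N^*\le\varepsilon H^2$ is $\exp(\Theta(\sqrt K\log K))$.*

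By comparison, (1) falls below the trivial value $H^2$ only if $n+1>2K^2B^2\sigma^2$, which requires $N=\exp(\Omega(K\log K))$.

The method also gives the sharp rate for bounded inputs in fixed dimension (Appendix E).

**Corollary 2.** *Fix $K,B,H$ and a distribution $p$ with bounded density and bounded support. Then both $\mathcal R_N^*$ and $\overline{\mathcal R}_N$ equal $n^{-2n}e^{O(n)}$.*

## 4. Conditions of Perfect Learning

No special algorithm is needed to approach the optimal rate.

**Theorem 3 (sufficient condition).** *If $B\sigma\sqrt{K+n}\ge1$, then $\overline{\mathcal R}_N\le H^2(C\rho)^{2n}$.*

**Proof sketch:** The difference of two fitting models vanishes at the inputs, so its Taylor polynomial is small there. A stability estimate then bounds that polynomial elsewhere. The full proof is in Appendix C. ∎

Thus all models in $\mathcal F$ with zero empirical risk are equivalent at this accuracy, whatever their number of parameters. When $K$ is large relative to the degree, lowering the degree slightly creates ample oversampling, and stability follows from matrix concentration. The remaining case needs a new argument.

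**Theorem 4 (stability).** *Let $m\ge C$, $2\le K\le\sqrt m$ and $N\ge(1+m^{-1/25})D_m$. Let $x_1,\dots,x_N$ be independent standard Gaussian points in $\mathbb R^K$. With probability at least $1-e^{-m^{3/2}}$, every $Q\in\mathcal P_m$ satisfies*
$$\sup_{x}\frac{|Q(x)|}{(1+|x|^2/K)^{m/2}}\le C^m\max_{i\le N}\frac{|Q(x_i)|}{(1+|x_i|^2/K)^{m/2}}. \tag{2}$$

**Proof sketch:** Call a sample point hard if it has no Lagrange polynomial of moderate norm. To build such a polynomial, it suffices to separate the point from the hard points, since values at the others can be corrected afterwards. As the hard points become fewer, separation becomes cheaper, and the costs of repeating this step form a convergent series. A few extra samples remove the remaining unstable directions. The full proof is in Appendix B. ∎

The scheme is modelled on De Giorgi iteration, as it appears in Kołodziej's (1998) uniform estimate for the complex Monge–Ampère equation. Reducing polynomial inequalities to lines is in the spirit of Carbery and Wright (2001). Rescaled Hermite functions were used to stabilize least squares by Tang and Zhou (2014).

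## 5. Final Remarks

In the range $1/n\le\rho\le1$, Gaussian inputs are as informative as adaptively chosen ones, up to an absolute factor in the base of the rate. Our constants are large and have not been optimized, and the exact base remains open. In particular, for small $K$ we do not claim a better numerical base than (1). The gain there is a complete proof and a matching lower bound. Exact labels are essential to these rates, and we do not treat noise or approximately bandlimited targets.

# Appendix

## A. Weighted Polynomials

By scaling, take $\sigma=H=1$ and band $b=B\sigma$. Let $\gamma_r=\mathcal N(0,r^2I)$ and $\gamma=\gamma_1$. Write $\|\cdot\|_2$ for the norm of $L^2(\gamma)$ and $\mathrm{Ent}$ for entropy relative to $\gamma$. For a degree $m\ge1$, put
$$D=D_m,\qquad Z=3\sqrt{\min\{m,K\}}\,D,$$
$$w_0=e^{-m|x|^2/(2K)},\qquad \omega=(1+|x|^2/K)^{-1/2},\qquad w_1=\omega^m.$$
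We regard $\mathcal V=w_0\mathcal P_m$ as a subspace of $L^2(\gamma)$. Let $Q\in\mathcal P_m$.

Chebyshev's growth bound on lines through the origin gives
$$|Q(x)|\le(2|x|/R)^m\sup_{|z|\le R}|Q(z)|\qquad(|x|\ge R). \tag{3}$$
Taking $R=\sqrt K$, we get
$$w_0\le w_1,\qquad\|Qw_1\|_\infty\le4^m\|Qw_0\|_\infty. \tag{4}$$

In $L^2(\gamma)$, multiplication by the $k$-th coordinate is $\partial_k+\partial_k^*$. We have $\|\partial_k^*Q\|_2^2=\|\partial_kQ\|_2^2+\|Q\|_2^2$ and $\sum_k\|\partial_kQ\|_2^2\le m\|Q\|_2^2$. Hence
$$\int|x|^2Q^2\,d\gamma_r\le r^2(2K+4m)\int Q^2\,d\gamma_r. \tag{5}$$
The orthonormal Hermite polynomials satisfy Mehler's formula
$$\sum_\alpha t^{|\alpha|}h_\alpha(x)^2=(1-t^2)^{-K/2}e^{t|x|^2/(1+t)}\qquad(0<t<1). \tag{6}$$

**Lemma 1.** *(a) Every orthonormal system $(v_j)$ in $\mathcal V$ satisfies $\sum_jv_j(x)^2\le Z$ for all $x$.*

*(b) $\int|x|^2v^2\,d\gamma\le2K\|v\|_2^2$ for $v\in\mathcal V$.*

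*(c) If $K\ge m$, then $\|Q\|_2\le e^{3m}\|Qw_0\|_2$.*

*Proof.* Put $s^2=K/(K+2m)$, so that $w_0^2\,d\gamma=s^Kd\gamma_s$. Then (b) is (5).

The functions $s^{-K/2}h_\alpha(x/s)w_0(x)$, $|\alpha|\le m$, form an orthonormal basis of $\mathcal V$. Apply (6) with $t=m/(m+K)$, for which $s^2=(1-t)/(1+t)$. The exponentials cancel, so the sum of squares is at most
$$t^{-m}(1-t)^{-K}=\frac{(m+K)^{m+K}}{m^mK^K}\le\sqrt{\frac{8mK}{m+K}}\,D\le Z,$$
by the standard Stirling bound for binomial coefficients. This proves (a).

By (5), the derivative of $\log\int Q^2d\gamma_r$ with respect to $\log r$ is at most $K+4m$. Thus $\|Q\|_2^2\le s^{-2K-4m}\|Qw_0\|_2^2$, and $s^{-2K-4m}\le e^{6m}$ when $K\ge m$. ∎

We also need a weighted Bernstein–Walsh inequality (see Saff and Totik, 1997). If $F(z)=q(z)e^{-z^2}$, where $\deg q\le k$, and $|F|\le1$ on $[-\sqrt k,\sqrt k]$, then
$$\log|F(u+iy)|\le y^2+2\sqrt k\,|y|\qquad(u,y\in\mathbb R). \tag{7}$$
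To see this, let $U(z)=\frac2\pi\int_{-\sqrt k}^{\sqrt k}\log|z-t|\sqrt{k-t^2}\,dt$. The function $U(u)-u^2$ equals a constant $c_k$ on the interval and is smaller elsewhere on $\mathbb R$. The maximum principle gives $\log|q|\le U-c_k$. The density is at most $2\sqrt k/\pi$, so $U(u+iy)\le U(u)+2\sqrt k|y|$, and (7) follows.

Finally, for $Q\in\mathcal P_{m-1}$ and $w\in\{w_0,w_1\}$,
$$\big\||x|Qw\big\|_\infty\le2m\sqrt K\,\|Qw\|_\infty. \tag{8}$$
For $w_0$, (7) on lines through the origin shows that the left side is attained in $|x|\le\sqrt{2K}$. For $w_1$, parametrize such a line by $\sqrt K\tan\vartheta$. Then $Qw_1$ is a trigonometric polynomial of degree at most $m$ vanishing at $\pm\pi/2$. Bernstein's inequality gives $|Qw_1|\le\frac\pi2m\cos\vartheta\,\|Qw_1\|_\infty$, which implies (8).

## B. Proof of Theorem 4 (stability)

Throughout this appendix, $2\le K\le\sqrt m$ and $m$ exceeds a large absolute constant. Put
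$$\delta=m^{-1/10},\qquad J=\lceil\delta^{-3}\rceil,\qquad L=\lceil\delta^2D\rceil.$$
The following bounds are immediate:
$$\max\{m^2/2,\,m^{K/2}\}\le D\le(m+1)^K,\qquad \log Z\le C\sqrt m\log m,$$
$$D_s\ge(s/m)^KD\quad(s\le m),\qquad D_{m-J}\ge(1-\delta)D.$$
A nonzero function $v$ is called *$a$-large at $x$* if $|v(x)|\ge e^{-a}\|v\|_\infty$.

### B.1 Where a subspace is large

**Lemma 2.** *Let $u\ge4$, and let $W\subset\mathcal V$ be a nonzero subspace. Suppose that $\dim W\ge e^{-8u}D$ or $u\ge K$. Put*
$$a(u)=Cm\big(\sqrt{u/K}+1/\sqrt u\big).$$
*The set of points at which some element of $W$ is $a(u)$-large has $\gamma$-measure at least $e^{-u}$.*

*Proof.* Let $G=Z^{-1}\sum_jv_j^2\le1$, where $(v_j)$ is an orthonormal basis of $W$. At each $x$, some unit vector $v\in W$ has $v(x)^2=ZG(x)\ge G(x)\|v\|_\infty^2$. It therefore suffices to bound $G$ from below.

Set $h_W=\log(Z/\dim W)$, $h=\min\{h_W,K\}$ and $h'=8u+\log(3\sqrt K)$. Either hypothesis gives $h\le h'$. Let $\xi_0$ have law $e^{h_W}G\,d\gamma$. Its entropy is $h_W+\mathbf E\log G(\xi_0)\ge0$. Together with Lemma 1(b), this gives
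$$\mathrm{Ent}(\xi_0)\le h_W,\qquad\mathbf E\log(1/G(\xi_0))\le h_W,\qquad\mathbf E|\xi_0|^2\le2K.$$

Put $\kappa=u/(4h')\le1/32$. We couple $\xi_0$ with $\xi_1\sim\gamma$ so that $\xi_\zeta=(1-\zeta)\xi_0+\zeta\xi_1$ satisfies
$$\mathbf E|\xi_1-\xi_0|^2\le3h,\qquad\mathrm{Ent}(\xi_\zeta)\le\kappa h\quad(1-\kappa\le\zeta\le1). \tag{9}$$

- If $h_W\le K$, use the optimal quadratic coupling. Talagrand's (1996) inequality gives $\mathbf E|\xi_1-\xi_0|^2\le2\,\mathrm{Ent}(\xi_0)$. By McCann (1997), $\mathrm{Ent}(\xi_\zeta)$ is convex in $\zeta$.
- If $h_W>K$, take $\xi_1$ independent of $\xi_0$. The first bound is clear. Conditioning on $\xi_0$ gives
$$\mathrm{Ent}(\xi_\zeta)\le(1-\zeta)^2K+\tfrac K2(\zeta^2-1-2\log\zeta)\le\tfrac52\kappa^2K\le\kappa K.$$

Fix $\xi_0,\xi_1$ and put $\ell=|\xi_1-\xi_0|/\sqrt K$. The function $F(\zeta)=G(\xi_\zeta)$ is a polynomial of degree at most $2m$ times $e^{-m\ell^2(\zeta-\zeta_0)^2}$, for some real $\zeta_0$. It is bounded by one on $\mathbb R$. By (7), $\log|F|\le Cm(\ell+\ell^2)$ on $|\zeta|\le2e$.

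We use Cartan's estimate (Levin, 1964, Chapter I, Theorem 11). If $F$ is entire, $F(0)\ne0$ and $|F|\le e^M$ on $|\zeta|\le 2e$, then
$$\log|F(\zeta)/F(0)|\ge-C\log(1/\kappa)\,(M-\log|F(0)|)$$
on $[0,1]$, outside a set of length $\kappa/4$. Outside that set we thus have $\log G(\xi_\zeta)\ge-C\Gamma\log(1/\kappa)$, where
$$\Gamma=\log(1/G(\xi_0))+m(\ell+\ell^2).$$
Since $h_W\le m$ and $K\le m$, we have $h_W\le m\sqrt{h/K}$. Hence $\mathbf E\Gamma\le Cm\sqrt{h'/K}$.

Now choose $\zeta$ independently and uniformly in $[1-\kappa,1]$. With probability at least $1/2$, it avoids the exceptional set and $\Gamma\le4\mathbf E\Gamma$. Also,
$$\log(1/\kappa)\sqrt{h'/K}\le\frac{2h'}{\sqrt{uK}}\le C\big(\sqrt{u/K}+1/\sqrt u\big).$$
So $\xi_\zeta$ lies in $E=\{G\ge e^{-2a(u)}\}$ with probability at least $1/2$. By (9) and convexity, its law has entropy at most $u/4$. The inequality $\pi(E)\log(1/\gamma(E))\le\mathrm{Ent}(\pi)+\log2$ now yields $\log(1/\gamma(E))\le u/2+\log4\le u$. ∎

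The sum of $a(u)$ over the powers of two in $[4,2K]$ is at most $Cm$.

**Lemma 3.** *Let $m^{0.9}\le s\le m-J$ and $j\ge1$ be integers, and let $S\subset\mathbb R^K$ have at most $0.995D_s$ points. For every $x$ with $|x|\le m$, outside a set of $\gamma$-measure at most $2^{-jK}$, there is $Q\in\mathcal P_{m-J}$ vanishing on $S$ such that $Qw_1$ is $Cjs$-large at $x$.*

*Proof.* Let $\eta(z)=\omega(z)(1,z/\sqrt K)$, a unit vector in $\mathbb R^{K+1}$. Define the unit vector $\psi(z)\in\mathbb R^{D_s}$ by
$$\psi_\alpha=\sqrt{s!/\alpha!}\;\eta^\alpha,\qquad\alpha=(\alpha_0,\dots,\alpha_K),\quad|\alpha|=s.$$
Let $E$ be the set where $\psi(z)$ is at distance less than $e^{-a}$ from the span of $\psi(S)$. We show that $\gamma(E)>2^{-jK}$ forces $a\le Cjs$.

Let $\pi=\gamma(\cdot\,|\,E)$, so that $\mathrm{Ent}(\pi)\le jK$, and let $M=\int\psi\psi^{\mathsf T}d\pi$. All eigenvalues of $M$ are at most one, and at least $0.005D_s$ of them are at most $e^{-2a}$. Thus
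$$\log\det M\le-0.01\,aD_s. \tag{10}$$

For a lower bound, order the monomials in $z_1,\dots,z_K$ lexicographically, with $z_K$ most significant. Gram–Schmidt orthogonalization and Jensen's inequality give
$$\log\det M\ge\sum_\alpha\Big[\log\frac{s!}{\alpha!K^s}+2\int\log|P_\alpha|\,d\pi+2s\int\log\omega\,d\pi\Big],$$
where $P_\alpha$ is $z_1^{\alpha_1}\cdots z_K^{\alpha_K}$ plus a combination of earlier monomials. We bound the average over $\alpha$ of each of the three terms.

*First term.* The average of $\sum_k\alpha_k^2/s$ is $1+2(s-1)/(K+2)\le3s/K$. By Jensen's inequality, the average of $\sum_k\alpha_k\log\alpha_k$ is at most $s\log(3s/K)$. So the first term averages at least $-s\log(3e)$.

*Second term.* Put $P^{(K)}=P_\alpha$, and let $P^{(k-1)}$ be the leading coefficient of $P^{(k)}$ in $z_k$. Then $P^{(0)}=1$. For almost every $z_1,\dots,z_{k-1}$, the ratio $P^{(k)}/P^{(k-1)}$ is monic of degree $\alpha_k$ in $z_k$.

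Let $e_k$ be the expected relative entropy under $\pi$ of $z_k$ given the preceding coordinates. The chain rule gives $\sum_ke_k\le jK$. For a standard normal $g$, we have $\sup_{\lambda\in\mathbb C}\mathbf E|g-\lambda|^{-1/2}\le C$. Apply the entropy inequality
$$\int\varphi\,d\pi\le\mathrm{Ent}(\pi)+\log\int e^\varphi d\gamma$$
to the conditional law of $z_k$, with $\varphi=-\frac12\log|z_k-\lambda|$ for each root $\lambda$. This gives
$$\int\log|P_\alpha|\,d\pi\ge-\sum_{k=1}^K\alpha_k(C+2e_k).$$
Each $\alpha_k$ averages $s/(K+1)$, so the second term averages at least $-Cjs$.

*Third term.* The entropy inequality with $\varphi=|z|^2/4$ gives $\int|z|^2d\pi\le6jK$. Hence $\int\log\omega\,d\pi\ge-3j$.

Altogether $\log\det M\ge-CjsD_s$, and (10) gives $a\le Cjs$.

Now take $a$ to be a larger constant multiple of $js$, so that $\gamma(E)\le2^{-jK}$. For $x\notin E$ there is a unit vector $g\perp\psi(S)$ with $|\langle g,\psi(x)\rangle|\ge e^{-a}$. The function
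$$z\mapsto\langle g,\psi(z)\rangle\,\langle\eta(z),\eta(x)\rangle^{m-J-s}\,\omega(z)^J$$
has the form $Qw_1$ with $Q\in\mathcal P_{m-J}$. It vanishes on $S$ and is bounded by one. If $|x|\le m$, its modulus at $x$ is at least $e^{-a}m^{-J}\ge e^{-a-s}$. ∎

### B.2 One round of the iteration

Fix $w\in\{w_0,w_1\}$ and let $X_t=\{x_1,\dots,x_t\}$. A point $x\in X_t$ is *$a$-easy in $X_t$* if some $Qw$, with $Q\in\mathcal P_m$, vanishes on $X_t\setminus\{x\}$ and is $a$-large at $x$. Let $Y_t(a)$ be the set of the remaining, hard, points. It increases with $t$ and depends only on the unordered set $X_t$.

For finite $S$, let $E(S,a')$ be the set of $x$ with $|x|\le m$ at which no $Qw$, with $Q\in\mathcal P_{m-J}$ vanishing on $S$, is $a'$-large.

**Lemma 4.** *Let $a,a'\ge0$. Suppose that $\gamma(E(S,a'))\le\theta$ whenever $|S|\le\tau D$. Let $L<T\le D$ and $a''=a+a'+m^{2/3}$. Outside an event of probability $2e^{-2\delta^2L}$,*
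$$|Y_T(a)|\le\tau D\quad\Longrightarrow\quad|Y_{T-L}(a'')|\le(\theta+4\delta)D.$$

*Proof.* Consider the times $T-L<t\le T$. Call $t$ *unlucky* if $|Y_{t-1}(a)|\le\tau D$ and at least one of the following holds:
$$x_t\in E(Y_{t-1}(a),a'),\qquad|x_t|>m,\qquad\operatorname{dist}(x_t,X_{t-1})<m^{-3}.$$
Given the past, this has probability at most $\theta+K/m^2+Dm^{-3K}\le\theta+\delta$. By the Azuma–Hoeffding inequality, at most $(\theta+2\delta)L$ times are unlucky, except with probability $e^{-2\delta^2L}$.

Call $t$ *crowded* if $|Y_t(a)\setminus Y_{t-1}(a)|>J$. These differences are disjoint, so at most $D/J\le\delta L$ times are crowded.

Assume $|Y_T(a)|\le\tau D$, and let $t$ be neither unlucky nor crowded. We claim that $x_t\notin Y_t(a'')$. Start with $Q\in\mathcal P_{m-J}$ vanishing on $Y_{t-1}(a)$, with $(Qw)(x_t)=1$ and $\|Qw\|_\infty\le e^{a'}$. For each $x'\in Y_t(a)\setminus Y_{t-1}(a)$ other than $x_t$, multiply $Q$ by
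$$1+\frac{\langle z-x_t,\,x_t-x'\rangle}{|x_t-x'|^2}.$$
This factor equals one at $x_t$, vanishes at $x'$, and has modulus at most $1+m^3(|z|+m)$. By (8), it increases the weighted norm by a factor of at most $m^5$. We obtain $v\in w\mathcal P_m$ that vanishes on $Y_t(a)\setminus\{x_t\}$, with $v(x_t)=1$ and $\|v\|_\infty\le e^{a'}m^{5J}$.

Each $x\in X_{t-1}\setminus Y_t(a)$ has a function $v_x\in w\mathcal P_m$ that equals one at $x$, vanishes on the rest of $X_t$, and has $\|v_x\|_\infty\le e^a$. Then $v-\sum_xv(x)v_x$ vanishes on $X_{t-1}$ and equals one at $x_t$. Its norm is at most $e^{a'}m^{5J}(1+De^a)\le e^{a''}$. This proves the claim, so
$$\sum_t\mathbf 1\{x_t\in Y_t(a'')\}\le(\theta+3\delta)L.$$

Now reveal the order of the sample backwards. Given the set $X_t$ and the points $x_{t+1},\dots,x_T$, the point $x_t$ is uniform in $X_t$. A second application of Azuma–Hoeffding shows that, except with probability $e^{-2\delta^2L}$,
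$$\sum_t\frac{|Y_t(a'')|}{t}\le\sum_t\mathbf 1\{x_t\in Y_t(a'')\}+\delta L.$$
The left side is at least $L|Y_{T-L}(a'')|/D$. ∎

### B.3 Almost all points are easy

Let $u_*$ be the least power of two that is at least $\max\{4,\min\{K,\frac18\log(1/\delta)\}\}$. Then
$$u_*\le2K,\qquad e^{-u_*}\ge\delta^{1/4},\qquad\text{and either }u_*\ge K\text{ or }e^{-8u_*}\le\delta. \tag{11}$$
We apply Lemma 4 repeatedly, decreasing $T$ by $L$ in each round. We start with $T=\lfloor(1-2\delta)D\rfloor$, $a=0$ and $\tau=1-2\delta$, for which $|Y_T(a)|\le\tau D$ is trivial.

*First phase, with $w=w_0$.* Run through $u=u_*,u_*/2,\dots,4$. If $|S|\le\tau D$, the space
$$W=\{Qw_0:Q\in\mathcal P_{m-J},\ Q|_S=0\}$$
has dimension at least $(1-\delta-\tau)D$. In the first round this is $\delta D$, so Lemma 2 applies by (11).

A round with parameter $u$ uses $a'=a(u)$ and $\theta=1-e^{-u}$. It produces $\tau=1-e^{-u}+4\delta$. In the next round, $\dim W\ge(e^{-u}-5\delta)D\ge e^{-4u}D$, so Lemma 2 applies with $u/2$. The phase ends with $a\le Cm$ and $\tau\le0.99$.

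*Second phase, with $w=w_1$.* By (4), the change of weight adds at most $m\log4$ to $a$. Round $j=2,3,\dots$ uses Lemma 3 with parameter $j$, and produces $\tau_j=2^{-jK}+4\delta$. For $j=2$ take $s=m-J$, which is allowed because $0.99D\le0.995D_{m-J}$. Stop as soon as $2^{-jK}\le4\delta$.

If round $j$ is not the last, use $s=\lceil2^{1-j}m\rceil\ge m^{0.9}$ in round $j+1$. This is allowed because, as $K\ge2$,
$$\tau_jD\le2^{1-jK}D\le\tfrac12\,2^{(1-j)K}D\le\tfrac12D_s.$$
The costs $a'$ in this phase sum to at most $Cm\sum_jj2^{-j}\le Cm$.

There are at most $C\log m$ rounds in total. We end with $T\ge(1-3\delta)D$ and $|Y_T(Cm)|\le8\delta D$. Thus at least $(1-11\delta)D$ points of $X_T$ have weighted Lagrange polynomials of sup norm at most $C^m$. Define a quadratic form on $\mathcal V$ by
$$A(Qw_0)=\sum_{i\le D}(Qw_1)(x_i)^2.$$
On the span of those polynomials, $\|Qw_0\|_2^2\le DC^{2m}A(Qw_0)$. So $A$ has at most $11\delta D$ eigenvalues below $e^{-Cm}$.

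### B.4 Removing the remaining directions

Run through $u=u_*,2u_*,\dots$, ending with the first value that is at least $K$. Each round uses $L'=\lceil\sqrt\delta D\rceil$ fresh points with indices above $D$.

Suppose the current form $A$ has $d$ eigenvalues below the current threshold $\lambda\le1$, with spectral subspace $W$. We maintain $d\le11\delta D$ in the first round and $d\le e^{-4u}D$ in later rounds. By (11), both give $de^u\le11\delta^{3/4}D$. Hence $4d\le L'e^{-u}$.

Put $M=DZ$, $a=a(u)$ and $\lambda'=e^{-4a}/(8M)$. Let $A'_t(v)$ be the sum of $v(x)^2$ over the first $t$ fresh points. By Lemma 1(a), $A'_t(v)\le M\|v\|_2^2$. Let $W_t$ be the spectral subspace of the restricted form $A'_t|_W$ for eigenvalues below $\lambda'$. Its dimension is nonincreasing in $t$.

Call a step a success if some $v\in W_t$ is $a$-large at the next point $x$. While $W_t$ satisfies the hypotheses of Lemma 2, this has conditional probability at least $e^{-u}$. By the rank-one determinant formula, a success multiplies $\det(I+A'_t|_W/\lambda')$ by
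$$1+\sup_{0\ne v\in W}\frac{v(x)^2}{\lambda'\|v\|_2^2+A'_t(v)}\ge\frac{e^{-2a}}{2\lambda'}=4Me^{2a}.$$
The determinant starts at one, never decreases, and is at most $(2M/\lambda')^d=(4Me^{2a})^{2d}$. So there are at most $2d$ successes.

By the binomial Chernoff bound, $W_{L'}$ violates the hypotheses of Lemma 2, except with probability $\exp(-L'e^{-u}/8)$. A violation means that $\dim W_{L'}<e^{-8u}D$, and that $W_{L'}=0$ if $u\ge K$.

Write $A'=A'_{L'}$. For $v=v_1+v_2$ with $v_1\in W^\perp$ and $v_2\in W\ominus W_{L'}$, we have
$$\lambda\|v_1\|_2^2\le A(v),\qquad\sqrt{\lambda'}\,\|v_2\|_2\le\sqrt{A'(v)}+\sqrt M\,\|v_1\|_2.$$
Therefore $A+A'$ has at most $\dim W_{L'}$ eigenvalues below $c\lambda\lambda'/M$. We take these as the new form and threshold. This maintains the required bound on $d$.

Each round increases $\log(1/\lambda)$ by at most $4a(u)+C\sqrt m\log m$, and these increments sum to at most $Cm$. After the last round, since $w_0\le w_1$,
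$$\|Qw_0\|_2^2\le C^m\sum_i(Qw_1)(x_i)^2\qquad(Q\in\mathcal P_m).$$
The sum involves at most $D+CL'\log m\le(1+m^{-1/25})D$ points. Lemma 1(a) and (4) now give (2).

Finally, $\delta^2L\ge m^{1.6}/2$. Since $u\le2K$, also $L'e^{-u}\ge D^{4/5}\ge cm^{1.6}$. The failure probabilities of all rounds therefore sum to at most $e^{-m^{3/2}}$. ∎

## C. Proof of Theorem 3 and of the Upper Bounds in Theorems 1 and 2

In all three statements $\rho\ge1/n$. By Bernstein's inequality, $\partial_ef/b\in\mathcal F$ for every $f\in\mathcal F$ and every unit vector $e$.

**Bounded $n$.** Let $n_0$ be a large absolute constant. For $n\le n_0$, Theorem 3 follows from $\overline{\mathcal R}_N\le4$. By the Gaussian Poincaré inequality, the constant predictor $f(x_1)$ has risk $2\operatorname{Var}f\le2b^2\le2n^2\rho^2/K$. This gives the upper bound of Theorem 1.

From now on $n>n_0$ and $m=\lfloor n-n^{0.97}\rfloor$. Since $\rho\ge1/n$,
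$$\rho^{2m}\le C^n\rho^{2n},\qquad e^{-m^{3/2}}\le\rho^{2n}. \tag{12}$$
The Taylor polynomial $T$ of $f\in\mathcal F$ of degree $m-1$ at the origin satisfies
$$|f-T|\le\frac{(b|x|)^m}{m!},\qquad|\nabla(f-T)|\le\frac{b^m|x|^{m-1}}{(m-1)!}. \tag{13}$$
We also use $\int|x|^{2k}d\gamma\le(K+2k)^k$.

**Stability.** If $2\le K\le\sqrt m$, then $N/D\ge(n+1)/(m+1)\ge1+m^{-1/25}$, so Theorem 4 applies.

If $K>\sqrt m$, then $N/D\ge(1+K/n)^{n-m}\ge K\exp(n^{0.4})$. We use the matrix Chernoff bound (Tropp, 2012). For $N$ independent isotropic vectors in $\mathbb R^D$ of squared length at most $Z$, the empirical second moment is at least $I/2$, except with probability $De^{-N/(8Z)}$. By Lemma 1(a), with probability at least $1-e^{-Km^{3/2}}$,
$$\|v\|_2^2\le\frac2N\sum_iv(x_i)^2\qquad(v\in\mathcal V). \tag{14}$$
If also $K\le m$, then $Z\le C^m$, and (14) implies (2) by (4).

**The case $K\le m$.** Let
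$$\Delta(x)=\sup\{|g(x)|:g\in\mathcal F,\ g(x_i)=0\text{ for all }i\}\le1.$$
Then $\overline{\mathcal R}_N\le4\int\mathbf E\Delta^2d\gamma$. By (13), the Taylor polynomial of any such $g$ has $|Tw_1|\le(b\sqrt K)^m/m!$ at every input. For $K\ge2$, (2) and (13) give
$$\mathbf E\Delta(x)^2\le\Big(\frac{C_0b\sqrt{K+|x|^2}}{n}\Big)^{2m}+e^{-m^{3/2}} \tag{15}$$
with an absolute constant $C_0$.

For $K=1$, the interpolation remainder formula gives $\Delta(x)\le b^m\prod_{i\le m}|x-x_i|/m!$. Since $\mathbf E(x-x_i)^2=1+x^2$, (15) holds again.

Integrating (15) and using (12) proves Theorem 3. The upper bound of Theorem 1 follows because $K\le2^n$.

**The case $K>m$.** On the event (14), the same Taylor polynomials satisfy $\|T\|_2\le\sqrt2\,e^{3m}(b\sqrt K)^m/m!$, by Lemma 1(c). With (13), this gives $\|g\|_2\le(C\rho)^m$. Theorem 3 follows from (12).

For Theorem 1, let $\hat Q$ minimize $\sum_iw_0(x_i)^2(f(x_i)-Q(x_i))^2$ over $\mathcal P_m$. The learner outputs $\hat Q$ if (14) holds, and zero otherwise.

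Let $T$ be the Taylor polynomial of $f$, and put $T'=T+\int(f-T)d\gamma$ and $r=f-T'$. The Poincaré inequality and (13) give
$$\|r\|_2^2\le\frac{b^{2m}(K+2m)^{m-1}}{((m-1)!)^2}\le\frac{(C\rho)^{2m}}K.$$
The polynomial $\hat Q-T'$ is the weighted empirical projection of $r$. So on the event (14), Lemma 1(c) gives
$$\|\hat Q-T'\|_2^2\le\frac{2e^{6m}}N\sum_ir(x_i)^2.$$
The risk is therefore at most $C^m\|r\|_2^2+e^{-Km^{3/2}}\le(C\rho)^{2n}/K$.

**Theorem 2(b).** Suppose $C_1b\sqrt K\le n\le b^2$, with $C_1$ large. Then $n\ge C_1^2K$, so (15) applies. Put $R=n/(2eC_0b)\ge2\sqrt K$. On $|x|\le R$, the first term of (15) is at most $e^{-2m}$. Also $\gamma(|x|>R)\le e^{-R^2/8}$. Since $C_1^2\le n^2/b^2\le n$,
$$\overline{\mathcal R}_N\le4\big(e^{-2m}+e^{-m^{3/2}}+e^{-R^2/8}\big)\le e^{-cn^2/b^2}.\qquad∎$$

## D. Proof of the Lower Bounds in Theorems 1 and 2

**Lemma 5.** *Let $\varphi_1,\dots,\varphi_d$ be bounded real functions with band $b$. Put $f_g=\sum_jg_j\varphi_j$, where $g$ is standard Gaussian in $\mathbb R^d$, and let $M=\mathbf E\|f_g\|_\infty$. Suppose that $\mathbf E\|f_{\Pi g}\|^2_{L^2(p)}\ge V$ for every orthogonal projection $\Pi$ of rank at least $d-N$. Then every learner using $N$ inputs, even adaptively chosen ones, has worst-case risk at least $cV/M^2$.*

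*Proof.* Run the learner on the labels of $f_g/(48M)$. Let $\Pi$ project onto the coefficient vectors whose functions vanish at all the inputs. Condition on the data and on the learner's randomness. By induction on the queries, $g-\Pi g$ is then determined, and $\Pi g$ is standard Gaussian on the range of $\Pi$. So $g'=g-2\Pi g$ has the same joint law with the learner's output as $g$.

The Paley–Zygmund inequality gives $\|f_{\Pi g}\|_{L^2(p)}^2\ge V/2$ with probability at least $1/12$. By Markov's inequality, both $f_g/(48M)$ and $f_{g'}/(48M)$ lie in $\mathcal F$, except with probability $1/24$. When both events occur, the two squared errors average at least $V/(2(48M)^2)$. Taking expectations proves the lemma. ∎

We use one more standard fact. On a ball in $\mathbb R^K$ or on the sphere $S^K$, the Markov and Bernstein inequalities show that a net of $(Cm^2)^K$ points captures the maximum of any polynomial of degree $m\ge2$ within a factor of two. Hence a centered Gaussian polynomial $P$ of degree at most $m$ satisfies there
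$$(\mathbf E\sup|P|)^2\le CK\log m\cdot\sup\mathbf EP^2. \tag{16}$$

**Theorem 1.** Decreasing $b$ if necessary, assume $\rho\le1/5$. Put $m=n+2$ and $R=m/b$, so that $R^2\ge4K+8m$. Let
$$\chi(x)=\Big(\frac{\sin(|x|/R)}{|x|/R}\Big)^m.$$
By the Paley–Wiener theorem, the bounded functions $h_\alpha\chi$, $|\alpha|\le m$, have band $b$. We apply Lemma 5 to them.

By (5), the ball $|x|\le R$ carries at least half of $\|P\|_2^2$ for each $P\in\mathcal P_m$. On that ball $\chi\ge(\sin1)^m$. Also $D_m-N\ge D_m-D_{m-1}\ge D_m/(m+1)$. We may therefore take $V=c^mD_m$.

By (3), $\|P\chi\|_\infty\le2^m\sup_{|x|\le R}|P|$. On this ball, (6) with $t=m/R^2$ gives $\sum_{|\alpha|\le m}h_\alpha^2\le(e^2R^2/m)^m$. So $M^2\le K(CR^2/m)^m$ by (16). Since $D_m\ge((K+m)/m)^m$,
$$\frac V{M^2}\ge\frac1K\Big(\frac{c(K+m)}{R^2}\Big)^m\ge\frac{(c\rho)^{2n+4}}K.$$
The extra four powers are absorbed into $c^{2n}$, because $\rho\ge1/(5n)$. ∎

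**Theorem 2.** Put $m=4(n+2)$, $r_0=\max\{\pi m/(2b),\sqrt K\}$ and $R=2r_0/\pi$. Define
$$\Phi(x)=\Big(\cos\frac{|x|}R,\ \frac x{|x|}\sin\frac{|x|}R\Big)\in S^K.$$
Each coordinate of $\Phi$ has band $1/R\le b/m$.

Let $\mu$ be the uniform probability on $S^K$. Let $q_1,\dots,q_d$ be an orthonormal basis in $L^2(\mu)$ of the polynomials of degree at most $m$ on the sphere. Then $d=D_m+D_{m-1}\ge8N$ and $\sum_jq_j^2=d$. Take $\varphi_j=q_j\circ\Phi$ in Lemma 5. By (16), $M^2\le CKd\log m$.

Let $\vartheta$ be the polar angle, and set
$$\Omega=\{\pi/2\le\vartheta<\pi,\ \cos^2\vartheta\le2/(K+1)\}.$$
Since $\int\cos^2\vartheta\,d\mu=1/(K+1)$, we have $\mu(\Omega)\ge1/4$. So for $\Pi$ of rank at least $d-N$,
$$\mathbf E\int_\Omega\Big(\sum_j(\Pi g)_jq_j\Big)^2d\mu\ge\frac d4-N\ge\frac d8.$$

It remains to compare $\Phi_*\gamma$ with $\mu$ on $\Omega$. Both are invariant under orthogonal maps fixing the poles, so we compare the densities of $\vartheta$. Under $\mu$ this density is at most $C\sqrt K\le CR$. Under $\Phi_*\gamma$ it is at least $R\,\phi(R\vartheta)$, where $\phi$ is the density of $|x|$.

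We have $\phi(\sqrt K)\ge c$ and $(\log\phi)'(r)=(K-1)/r-r$. Hence $\phi(r)\ge ce^{-C(r-\sqrt K)^2}$ for $r\ge\sqrt K$. On $\Omega$,
$$0\le R\vartheta-\sqrt K\le3(r_0-\sqrt K)+\sqrt2.$$
We may thus take $V=cd\,e^{-C(r_0-\sqrt K)^2}$, and
$$\mathcal R_N^*\ge\frac{c\,e^{-C(r_0-\sqrt K)^2}}{K\log(n+1)}.$$
Since $r_0\le\max\{19n/b,\sqrt K\}$, both lower bounds follow. ∎

In both constructions, $V$ is estimated on a bounded region. To obtain integrable targets, run them with a slightly smaller band. Then multiply by a Schwartz function of very small band that is bounded by one and exceeds $1/2$ on that region.

## E. Proof of Corollary 2

Here $b=B$, and constants may depend on $K$, $B$ and $p$. We have $p\le\Lambda\gamma$ for some $\Lambda\ge1$. Let $\Omega$ be a centered ball of radius at least $\sqrt{2K}$ that contains the support of $p$.

The inequality of Brudnyi and Ganzburg (1973) states that $\sup_\Omega|Q|\le(4K|\Omega|/|E|)^m\sup_E|Q|$ for $Q\in\mathcal P_m$ and measurable $E\subset\Omega$. As the density is bounded,
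$$p\big\{|Q|\ge c^m\sup\nolimits_\Omega|Q|\big\}\ge\tfrac12. \tag{17}$$

For the upper bound, repeat Appendix B with inputs from $p$, keeping the same space $\mathcal V$ and the same norms. The input law enters in three places.

- By (7) and (17), each nonzero $v\in\mathcal V$ is $Cm$-large with probability at least $1/2$. This replaces Lemma 2, which is used only a bounded number of times because $K$ is fixed.
- Lemma 3 is applied with $j+\lceil\log_2\Lambda\rceil$ in place of $j$.
- In Lemma 4, the term $K/m^2+Dm^{-3K}$ is multiplied by $\Lambda$. It remains below $\delta$ for large $m$.

So (2) and (15) hold for $K\ge2$. For $K=1$, the remainder formula gives $\Delta\le C^m/m!$ on $\Omega$. Integrating against $p$ yields $\overline{\mathcal R}_N\le(C/n)^{2n}$.

For the lower bound, apply Lemma 5 to the functions $x^\alpha\chi$, $|\alpha|\le m=n+2$, with $R=m/B$. Then $M\le(Cm)^m$. For large $n$, $\chi\ge c^m$ on $\Omega$. The coefficient vector of $P\in\mathcal P_m$ has norm at most $C^m\sup_\Omega|P|$, by Markov's coefficient bound in each variable. Hence (17) allows $V=c^m$, and $\mathcal R_N^*\ge(c/n)^{2n}$. ∎

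## References

- Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. and Zandieh, A. (2018). A universal sampling method for reconstructing signals with simple Fourier transforms. arXiv:1812.08723.
- Bass, R. F. and Gröchenig, K. (2012). Relevant sampling of band-limited functions. arXiv:1203.0146.
- Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Cohen, A., Davenport, M. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.
- Cohen, A. and Migliorati, G. (2017). Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3.
- Dolbeault, M., Krieg, D. and Ullrich, M. (2023). A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* 63.
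- Giryes, R. (2020). A function space analysis of finite neural networks with insights from sampling theory. arXiv:2004.06989.
- Jiang, H. (2019). A new perspective on machine learning: how to do perfect supervised learning. arXiv:1901.02046.
- Karvonen, T. (2022). Approximation in Hilbert spaces of the Gaussian and other weighted power series kernels. arXiv:2209.12473.
- Kołodziej, S. (1998). The complex Monge–Ampère equation. *Acta Math.* 180.
- Levin, B. Ya. (1964). *Distribution of Zeros of Entire Functions*. AMS.
- McCann, R. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.
- Saff, E. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
- Sonnleitner, M. and Ullrich, M. (2023). On the power of iid information for linear approximation. arXiv:2310.12740.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
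- Tang, T. and Zhou, T. (2014). On discrete least square projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification. arXiv:1403.6579.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vybíral, J. (2014). Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. *J. Complexity* 30.
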